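# Non-negativity and the limits of discretization-invariant Bayesian inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian inversion with a non-negativity constraint is studied for pixel images, finitely many linear measurements and priors defined by arbitrary seminorms. The conditional mean estimates are shown to diverge under grid refinement whenever the reciprocals of the limiting penalties of unit bumps at the dyadic scales have a divergent sum. This criterion is sharp among nondecreasing bounds on the penalties, and it rules out the Haar $B^1_{11}$ prior. If one of the $n$ pixels has penalty at most $o(\log n)$, uniformly over the pixels, then no convex pointwise correction helps: uniformly integrable estimates become independent of the data. For the one-dimensional Haar $B^1_{11}$ prior, with non-negative Lipschitz measurement kernels having no common zero, the divergent estimate is determined up to a uniformly bounded error.

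## 1. Introduction

We show that the method of Kolehmainen, Lassas, Niinimäki and Siltanen [10] loses its discretization invariance when the unknown is required to be non-negative. The result has three parts. First, the failure follows from a sharp lower bound valid for every seminorm prior. Second, barriers, upper bounds and other convex pointwise terms cannot repair it. Third, for the deconvolution problem of [10] we compute the rate of divergence exactly.

Let $f$ be a function on the torus $\mathbb T^d$, observed through

$$m=Af+\epsilon,\qquad Af=\int_{\mathbb T^d}a(x)f(x)\,dx, \tag{1.1}$$

where $a\in L^\infty(\mathbb T^d;\mathbb R^k)$ and $\epsilon\sim\mathcal N(0,\sigma^2I)$. Divide the torus into $n=2^{dN}$ dyadic pixels, and let $X_n$ be the space of functions that are constant on each pixel. A seminorm $J_n$ on $X_n$, together with the information $f\ge0$, gives the posterior density

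$$\pi_n(f\mid m)\propto e^{-\Phi(f)-J_n(f)}\,\mathbf 1_{\{f\ge0\}},\qquad \Phi(f)=\frac{|Af-m|^2}{2\sigma^2}. \tag{1.2}$$

All posteriors are assumed to be integrable, which is automatic if $J_n$ is a norm. The mean of (1.2) is the conditional mean (CM) estimate $f_n^{\rm CM}$, and a maximizer is a maximum *a posteriori* (MAP) estimate. We keep $A$, $\sigma$ and $m$ fixed and let $n\to\infty$.

Without the constraint, the one-dimensional total variation prior suffers from a discretization dilemma: no scaling gives useful limits for both estimates [12]. Besov priors were introduced to avoid this [11]; see also [5]. In [10], the $B^1_{11}$ norm formula was combined with Haar wavelets to obtain edge-preserving MAP estimates and convergent CM estimates. The method was later used in tomography [4, 8]. An advantage emphasized in [10] is that its quadratic programming algorithm for the MAP estimate readily accepts constraints such as $f\ge0$. The convergence results there concern the unconstrained model, and we ask whether they extend to (1.2).

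Conditioning a rough random field to be positive is known to lift it. This *entropic repulsion* has been analysed for the planar Gaussian free field [3] and for Gaussian branching random walks [7, 15]. Zhou *et al* [16] found a related shift of mass in truncated normal priors. Klartag [9] proved concentration for log-concave densities on a bounded cube whose potentials have bounded pure second derivatives. Our first two results need neither Gaussianity, independence of coefficients nor a bounded range.

Suppose that a bump of height 1 and width $2^{-j}$ has penalty at most $w_j$ in the limit $n\to\infty$. We prove that the CM estimates diverge if

$$\sum_j 1/w_j=\infty. \tag{1.3}$$

For every nondecreasing sequence $w_j\ge1$ with $\sum1/w_j<\infty$, some prior with these penalties has convergent CM estimates. Thus even a penalty growing like the logarithm of the inverse width is too weak. In particular, no seminorm prior dominated in the limit by the BV norm has convergent constrained CM estimates.

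We then allow an arbitrary convex function of each pixel value to be added to the penalty. If $J_n$ is uniformly $o(\log n)$ on indicators of pixels and the CM estimates are uniformly integrable, they become independent of $m$. The order $\log n$ is optimal.

Finally, for the one-dimensional Haar $B^1_{11}$ prior with parameter $\alpha$ and non-negative Lipschitz kernels without a common zero, we prove that

$$\alpha f_n^{\rm CM}(x)=\gamma_1\log n-\gamma_2\log\log n+O(1)$$

uniformly in $x$. The constants $\gamma_1\approx2.740$ and $\gamma_2\approx5.225$ do not depend on the measurement.

Section 2 introduces the priors. Sections 3, 4 and 5 present the three results, and sections 6 and 7 discuss them. The main proofs are in the appendices. The letters $c,C$ stand for positive constants independent of $n$, which need not be the same at each occurrence.

## 2. Wavelets and seminorm priors

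### *2.1. The continuum case*

Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$. Each $Q\in\mathcal D_j$ carries $2^d-1$ Haar functions $h$, normalized by $|h|=\mathbf 1_Q$. Denote the set of all Haar functions of generation $j$ by $\mathcal H_j$. For positive weights $w_j$, write

$$f=c_0+\sum_{j\ge0}\sum_{h\in\mathcal H_j}\xi_hh,\qquad \|f\|_w=|c_0|+\sum_{j\ge0}w_j\sum_{h\in\mathcal H_j}|\xi_h|, \tag{2.1}$$

where $c_0=\int f$. The choice $w_j=2^{(s-d)j}$ gives the *Haar $B^s_{11}$ norm*. The case $s=d=1$, in which $w_j\equiv1$, is the one used in [10].

The *free prior* associated with $\|\cdot\|_w$ makes $c_0$ and all $w_j\xi_h$ independent with density $e^{-|t|}/2$.

### *2.2. Discretization*

Let $P_j$ denote averaging over the cubes of $\mathcal D_j$. It truncates (2.1) to generations below $j$, and $X_n$ is the range of $P_N$. For a seminorm $J_n$ on $X_n$, define the *bump cost* and the *pixel cost* by

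$$\kappa_{n,j}=\max_{Q\in\mathcal D_j}\min\{J_n(b):b\in X_n,\ \mathbf 1_Q\le b\le\mathbf 1_{3Q}\},\qquad \kappa_n^*=\max_{Q\in\mathcal D_N}J_n(\mathbf 1_Q).$$

Here $2\le j\le N$, and $3Q$ is the concentric cube with three times the side of $Q$.

For $Q\in\mathcal D_j$, the Haar expansion gives

$$\|\mathbf 1_Q\|_w=2^{-dj}+(2^d-1)\sum_{i<j}2^{d(i-j)}w_i, \tag{2.2}$$

a convex combination of $1,w_0,\dots,w_{j-1}$. Hence the Haar $B^s_{11}$ norm with $s>0$ satisfies

$$\kappa_{n,j}\le C2^{(s-d)j},\qquad \kappa_n^*\le C2^{(s-d)N}. \tag{2.3}$$

Total variation satisfies (2.3) with $s=1$, since $Q$ has perimeter $2d\,2^{(1-d)j}$.

The same holds for the one-dimensional $B^1_{11}$ norm computed from a discrete Daubechies transform with at least two vanishing moments. Indeed, let $b$ be a sampled bump with second derivative $O(4^j)$. In generation $i<j$ it has $O(1)$ nonzero orthonormal coefficients, each of size $O(2^{-j/2})$. In generation $i\ge j$ it has $O(2^{i-j})$, each of size $O(4^{j-i}2^{-i/2})$. Their sum with the weights $2^{i/2}$ is bounded. The first of these estimates also bounds the pixel cost.

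## 3. Non-negativity and the discretization dilemma

### *3.1. A lower bound for all seminorms*

Write $u_n=\int f_n^{\rm CM}=\|f_n^{\rm CM}\|_{L^1}$.

**Theorem 1.** *There is a constant $C_0$, depending only on $d$, $\sigma$, $\|a\|_\infty$ and $|m|$, such that every posterior (1.2) satisfies*

$$u_n\ge\frac1{16}\sum_{j=2}^N\frac1{\kappa_{n,j}+C_0(1+u_n)2^{-dj}}. \tag{3.1}$$

No relation between the seminorms at different resolutions is required. The bound leads to an exact criterion.

**Theorem 2.** *Let $w_j\ge1$ for $j\ge0$.*

*(i) If $\sum1/w_j=\infty$, then $u_n\to\infty$ for every $m$ and every sequence of seminorms such that $\limsup_n\kappa_{n,j}\le w_j$ for each $j\ge2$.*

*(ii) If $w_j$ is nondecreasing and $\sum1/w_j<\infty$, then $J_n=\|\cdot\|_w$ has $\kappa_{n,j}\le w_j$, and its CM estimates converge uniformly for every $m$. If $A\ne0$, the limit is a nonconstant function of $m$.*

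**Corollary 1.** *Let $J_n$ be a fixed positive multiple of the Haar $B^s_{11}$ norm, $s>0$. The CM estimates converge uniformly if $s>d$. Otherwise, for large $n$,*

$$u_n\ge c\log n\quad(s=d),\qquad u_n\ge c\,n^{\min\{1/2,\,1-s/d\}}\quad(s<d).$$

*These lower bounds hold for all seminorms satisfying (2.3).*

*If $\int f\le C|Af|$ for all $f\ge0$, then $u_n\le C\sqrt n$ for every choice of seminorms. In that case $u_n$ has exact order $\sqrt n$ for the Haar $B^1_{11}$ and total variation priors with fixed parameter, in every dimension $d\ge2$.*

Theorems 1 and 2 and corollary 1 are proved in appendix A.

### *3.2. Retuning the prior parameter*

Take $d=1$ and $J_n=\alpha_n\|\cdot\|_w$ with $w_j\equiv1$. Then $\kappa_{n,j}\le\alpha_n$ by (2.2). If $u_n$ is bounded along a subsequence, (3.1) forces $\alpha_n\ge c\log n$ for large $n$ in that subsequence. On the other hand, comparison with $f=0$ gives

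$$\|f_n^{\rm MAP}\|_\infty\le\|f_n^{\rm MAP}\|_w\le\Phi(0)/\alpha_n.$$

Thus *whenever the CM estimates stay bounded in $L^1$, the MAP estimates tend to zero*. The constraint brings back the dilemma that the Besov prior was designed to remove.

## 4. Pointwise corrections to the prior

One might try to cancel the upward drift by adding $\beta_n\int f$ or $\beta_n\int f^2$ to the penalty, by imposing an upper bound, or by using an entropy term or a logarithmic barrier. All these choices lead to

$$\pi_n(f\mid m)\propto\exp\Big(-\Phi(f)-J_n(f)-\sum_{i=1}^nW_{n,i}(f_i)\Big). \tag{4.1}$$

Here $f_i$ are the pixel values. Each $W_{n,i}$ is finite and convex on a nonempty open interval contained in $(0,\infty)$, and equals $+\infty$ elsewhere. We assume no bounds on these functions or their derivatives.

**Theorem 3.** *Let $\kappa_n^*=o(\log n)$. Suppose that for one data vector $m$ the CM estimates of (4.1) are uniformly integrable on $\mathbb T^d$. Then*

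$$\sup_{\|\phi\|_\infty\le1}\operatorname{Var}_{\pi_n(\cdot\mid m)}\Big(\int\phi f\Big)\to0. \tag{4.2}$$

*Moreover, for every $m'\in\mathbb R^k$,*

$$\|\pi_n(\cdot\mid m')-\pi_n(\cdot\mid m)\|_{L^1(X_n)}\to0,\qquad \Big\|\frac{f_n^{\rm CM}(m')}{f_n^{\rm CM}(m)}-1\Big\|_\infty\to0. \tag{4.3}$$

*If $A\mathbf 1\ne0$, both conclusions can fail when $\kappa_n^*=O(\log n)$.*

Uniform integrability holds if the estimates converge weakly in $L^1$, or are bounded in $L^p$ for some $p>1$. So a correction that produces such convergence also makes the limit ignore the data.

**Corollary 2.** *Replace the constraint in (1.2) by $0\le f\le1$. If $\kappa_n^*=o(\log n)$ and $J_n(\mathbf 1)\le C$, then $f_n^{\rm CM}\to1/2$ weakly in $L^1$, for every $m$.*

*Proof.* For bounded $\phi$, the variable $Y=\int\phi\,(f-1/2)$ concentrates at its mean $y_n$ by (4.2). The reflection $f\mapsto1-f$ reverses the sign of $Y$ and changes the posterior density by a bounded factor. Hence $Y$ lies within $o(1)$ of $-y_n$ with probability bounded below, so $y_n\to0$. ∎

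This applies to the Haar $B^1_{11}$ and total variation priors with fixed parameter in every dimension. Theorem 3 is proved in appendix B.

## 5. Bayesian deconvolution with the constrained Besov prior

Let $y\approx3.1462$ be the root of $y-2=\log y$ in $(2,\infty)$, and put

$$\lambda=\sqrt{1-2/y}\approx0.6036,\qquad v=\lambda y\approx1.8990. \tag{5.1}$$

**Theorem 4.** *Let $d=1$, and let $J_n$ in (1.2) be $\alpha$ times the Haar $B^1_{11}$ norm, with $\alpha>0$ fixed. Assume that $a:\mathbb T\to[0,\infty)^k$ is Lipschitz and that $a(x)\ne0$ for every $x$. Then, for each $m$ and $n=2^N$,*

$$\sup_{x\in\mathbb T}\Big|\alpha f_n^{\rm CM}(x)-vN+\Big(\frac3{2\lambda}+\frac v{\log2}\Big)\log N\Big|=O(1). \tag{5.2}$$

*For any two data vectors $m,m'$,*

$$\|f_n^{\rm CM}(m')-f_n^{\rm CM}(m)\|_\infty\to0,\qquad \|\pi_n(\cdot\mid m')-\pi_n(\cdot\mid m)\|_{L^1(X_n)}\to0. \tag{5.3}$$

The measurement in [10] consists of 63 equally spaced samples of a convolution with a non-negative Lipschitz kernel that is positive on $(-0.04,0.04)$. It therefore satisfies the hypotheses. By (5.3), subtracting the divergent constant from the estimate would not recover the signal.

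The proof is in appendix C. The height in (5.2) is that of the extreme of a branching random walk with $N-\log_2N$ generations. The same reduction of depth occurs for the Gaussian field on a tree above a hard wall [7]. In our setting it is produced by the likelihood.

## 6. Discussion

The divergence is not visible in MAP computations. In the setting of theorem 4, the MAP estimates are bounded by $\Phi(0)/\alpha$ at every resolution, while the CM estimates tend to infinity everywhere. Our results do not contradict [10], whose convergence statements are unconstrained. They show that discretization invariance has to be checked again after a constraint is added.

Theorems 2–4 are asymptotic, and their constants depend on the noise level and the data. They do not identify the resolution at which the effect becomes important in a given experiment. The inequality (3.1) holds at every resolution.

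Other ways of enforcing positivity are outside our assumptions. Examples are writing $f$ as a nonlinear function of an unconstrained field and projecting posterior samples onto the constraint set [6]. We also make no claim about hierarchical priors that are not log-concave.

## 7. Conclusion

A seminorm prior can have convergent CM estimates under a non-negativity constraint only if the reciprocals of its limiting bump costs are summable. Every nondecreasing summable bound of this kind is met by a weighted Haar prior with convergent estimates. The Haar $B^1_{11}$ prior fails the condition in all dimensions, and no convex pointwise correction gives it a data-dependent weak $L^1$ limit.

## Appendix A. Divergence and convergence of CM estimates

**Proof of theorem 1.** Write $y_Q=\min_Qf$ and $V=\Phi+J_n$, and let $p$ be the posterior density. Fix $2\le j\le N$. Pair each $Q\in\mathcal D_j$ with the cube $Q'$ that lies in the same cube $R\in\mathcal D_{j-2}$ and is obtained by translating $Q$ two side lengths in the first coordinate direction.

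Let $b$ be a minimizing bump for $Q$. It equals 1 on $Q$ and 0 on $Q'$. Hence $Y=y_Q-y_{Q'}$ satisfies

$$Y(f+tb)=Y(f)+t.$$

For $f\ge0$, the right derivative of $V$ in the direction $b$ obeys

$$\partial_bV(f)\le J_n(b)+\sigma^{-2}|Af-m|\,|Ab|\le H(f):=\kappa_{n,j}+C_0\Big(1+\int f\Big)2^{-dj}.$$

Since $b\ge0$, the ray $f+tb$, $t\ge0$, stays in the constraint set. An integrable log-concave density tends to zero along it, so

$$p(f)=\int_0^\infty(p\,\partial_bV)(f+tb)\,dt\le\int_{\mathbb R}(pH)(f+tb)\,dt.$$

On each line parallel to $b$, the set $\{|Y|\le r\}$ is a parameter interval of length $2r$. Fubini's theorem gives $\mathbb P(|Y|\le r)\le2r\,\mathbb EH$. Integrating in $r$, we get $\mathbb E|Y|\ge1/(4\mathbb EH)$.

Now $y_Q+y_{Q'}\ge2y_R+|Y|$. Let $\bar y_j$ be the average of $\mathbb Ey_Q$ over $\mathcal D_j$. Averaging over the pairs yields

$$\bar y_j-\bar y_{j-2}\ge\frac1{8\big(\kappa_{n,j}+C_0(1+u_n)2^{-dj}\big)}.$$

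Sum over $j$ and use $0\le\bar y_j\le u_n$. ∎

**Proof of theorem 2.** (i) If $u_n\le M$ along a subsequence, Fatou's lemma and (3.1) give $16M\ge\sum_{j\ge2}(w_j+C_0(1+M))^{-1}=\infty$, a contradiction.

(ii) The bound on $\kappa_{n,j}$ follows from (2.2). The rest is a standard uniform convergence argument for random series; compare [5]. Under the free prior, put

$$\zeta_j(x)=w_j\sum_{h\in\mathcal H_j}|\xi_hh(x)|,\qquad \Xi=\sup_{j\ge0}\sup_x\frac1{j+1}\sum_{i\le j}\zeta_i(x).$$

A standard Laplace variable $\eta$ has $\mathbb Ee^{|\eta|/2}=2$. A union bound therefore gives

$$\mathbb P(\Xi>t)\le\sum_{j\ge0}2^{dj}\big(2^{2^d-1}e^{-t/2}\big)^{j+1},\qquad\text{so}\quad\mathbb E\Xi<\infty. \tag{A.1}$$

Since $1/w_j$ is nonincreasing and summable, summation by parts gives

$$\sup_x\sum_{j\ge r}\frac{\zeta_j(x)}{w_j}\le\Xi\Big(\frac r{w_r}+\sum_{j\ge r}\frac1{w_j}\Big)\to0\qquad(r\to\infty).$$

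Thus $P_Nf\to f$ uniformly almost surely, and $\|P_Nf\|_\infty\le|c_0|+C\Xi$.

The events $\{P_Nf\ge0\}$ decrease to $\{f\ge0\}$. This event has positive probability because $c_0$ is independent of $\Xi$ and unbounded above. By dominated convergence, $f_n^{\rm CM}$ converges uniformly to

$$f^{\rm CM}=\frac{\mathbb E[fe^{-\Phi(f)}\mathbf 1_{\{f\ge0\}}]}{\mathbb E[e^{-\Phi(f)}\mathbf 1_{\{f\ge0\}}]}.$$

The derivative of $m\mapsto Af^{\rm CM}$ is $\sigma^{-2}$ times the posterior covariance of $Af$. If $A\ne0$, some basis function has nonzero image, so the law of $Af$ has no atoms under the free prior. The same then holds under the limit posterior, and the covariance is nonzero. ∎

**Proof of corollary 1.** For $s>d$, rescale $f$ and apply theorem 2(ii). For $s=d$, either $u_n\ge N$, or at least $N/2$ terms in (3.1) are bounded below when $N$ is large. For $s<d$, the term $j=N$ gives

$$u_n\big(n^{s/d-1}+(1+u_n)/n\big)\ge c,$$

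which implies the stated bound.

For the upper bound, differentiate $\int_{f\ge0}e^{-V(tf)}df=t^{-n}\int_{f\ge0}e^{-V(f)}df$ at $t=1$. This gives

$$\sigma^{-2}\mathbb E\langle Af-m,Af\rangle+\mathbb EJ_n(f)=n.$$

Hence $\mathbb E|Af|^2\le Cn$, and $u_n\le C\sqrt n$. ∎

## Appendix B. Pointwise corrections and loss of the data

We use the following standard facts [13, 14]. Linear images of log-concave laws are log-concave, and so are the distribution functions of log-concave laws on $\mathbb R$. A real log-concave variable $Y$ with standard deviation $S>0$ has density at most $1/S$. With universal constants,

$$\mathbb Ee^{c|Y-\mathbb EY|/S}\le C,\qquad\text{and}\qquad \mathbb Ee^{cY/\mathbb EY}\le C\quad\text{if }Y\ge0. \tag{B.1}$$

In particular, for log-concave variables $Y_n$,

$$\operatorname{Var}Y_n\to0\quad\Longrightarrow\quad\big\|e^{Y_n}/\mathbb Ee^{Y_n}-1\big\|_{L^2}\to0. \tag{B.2}$$

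Our strategy of combining triangular transport with a one-dimensional inequality follows Klartag [9]. Lemma B.1 is a known transport inequality (see [2, 9]), whose short proof we include. Lemma B.2 is the step that permits unbounded intervals and arbitrary convex functions $W_{n,i}$.

Let $p,p_1$ be log-concave probability densities that are positive on a bounded open box and vanish outside it. The Knothe map $T$ transports $p$ to $p_1$. Its component $T_i$ depends only on $x_1,\dots,x_i$. As a function of $x_i$, it is the increasing $C^1$ map from the conditional law of the $i$th coordinate under $p$, given $x_1,\dots,x_{i-1}$, to that under $p_1$, given $T_1,\dots,T_{i-1}$. With $D_i=\partial_iT_i>0$, we have $p(x)=p_1(Tx)\prod_iD_i$.

**Lemma B.1.** *If $\rho=p_1/p$ has bounded logarithm, then*

$$\sum_i\mathbb E_p(D_i-1-\log D_i)\le\mathbb E_{p_1}\log\rho.$$

*Proof.* Let $0<t<1$. Successive one-dimensional substitutions, followed by log-concavity, give

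$$1\ge\int p\big((1-t)x+tTx\big)\prod_i(1-t+tD_i)\,dx\ge\mathbb E_p\Big[\rho(Tx)^{-t}\prod_i\frac{1-t+tD_i}{D_i^t}\Big].$$

By Jensen's inequality,

$$\sum_i\mathbb E_p\big[\log(1-t+tD_i)-t\log D_i\big]\le t\,\mathbb E_{p_1}\log\rho.$$

The integrands are non-negative. Divide by $t$ and apply Fatou's lemma as $t\to0$. ∎

**Lemma B.2.** *Let $q,q_1$ be positive probability densities on the same open interval $I\subset(0,\infty)$. Assume that $q$ is log-concave and that $\log(q_1/q)$ is $K$-Lipschitz. Let $\tau$ be the increasing transport from $q$ to $q_1$, and let $X$ have density $q$. For all $M,\delta>0$,*

$$\mathbb P\big(|\tau(X)-X|>2\delta\big)\le2\,\mathbb P\big(\max\{X,\tau(X)\}>M\big)+\frac M\delta\,(2e^{KM})^{\lceil M/\delta\rceil}\,\mathbb E|\tau'(X)-1|.$$

*Proof.* Let $G,G_1$ be the distribution functions, so that $G_1\circ\tau=G$. We may assume $G(M),G_1(M)\ge1/2$, since otherwise the first term on the right exceeds 1. The ratio $G_1(t)/G(t)$ is an average of $q_1/q$ over $I\cap(0,t]$. Comparing it with its value at $M$, we obtain

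$$G/R\le G_1\le RG\quad\text{on }(-\infty,M],\qquad R=2e^{KM}.$$

Consider $x\in I$ with $x,\tau(x)\le M$ and $|\tau(x)-x|>2\delta$. At the left endpoint of $I$ we have $\tau(t)-t\to0$. Hence there is $x_0<x$ in $I$ such that $|\tau(t)-t|\ge\delta$ on $[x_0,x]$, with equality at $x_0$. The sign of $\tau(t)-t$ is constant on this interval.

If the sign is positive, then $G(t+\delta)\le RG_1(t+\delta)\le RG(t)$ for $t\in[x_0,x]$. If it is negative, then $G(t)\le G_1(t-\delta)\le RG(t-\delta)$. Iterating from $x_0$ in the first case and from $x$ in the second gives

$$G(x)\le R^lG(x_0),\qquad l=\lceil M/\delta\rceil.$$

Since $G$ is log-concave, $q/G$ is nonincreasing. Therefore $q\ge R^{-l}q(x)$ on $[x_0,x]$, and

$$\delta q(x)\le q(x)\int_{x_0}^x|\tau'-1|\,dt\le R^l\,\mathbb E|\tau'(X)-1|.$$

Integrate over all such $x$, which form a subset of $(0,M]$. ∎

**Proof of theorem 3.** Let $\mu_i$ be the pixel values of $f_n^{\rm CM}(m)$. Their average is bounded. By (B.1), the event that $f_i<\mu_i\log^2n$ for all $i$ has probability $1-o(1)$. Let $p$ be the posterior conditioned on this event. It is supported on a bounded box, on which

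$$|\partial_i\Phi|\le C(\log n)^2/n\le1$$

for large $n$. Also, $\mathbb E_pf_i^4\le C\mu_i^4$.

Fix $|\phi|\le1$. Let $Y=\int\phi f$ have standard deviation $S$ under $p$. We show that $S\to0$ uniformly in $\phi$, and may assume $S\ge1/n$. Put $p_1=\rho p$ with $\rho\propto e^{\theta Y/S}$. By (B.1) and Taylor expansion in $\theta$, a small universal $\theta\in(0,1)$ gives

$$\mathbb E_p\rho^2\le2,\qquad \mathbb E_{p_1}\log\rho\le1,\qquad \mathbb E_{p_1}Y-\mathbb E_pY\ge\theta S/2. \tag{B.3}$$

Let $T$ be the Knothe map. Then $\mathbb E_pT_i^2=\mathbb E_p\rho f_i^2\le C\mu_i^2$.

The function $\Lambda(t)=t-1-\log t$ satisfies $\Lambda(t)\ge(t-1)^2/(2\max\{1,t\})$, and so $|t-1|\le\sqrt{2\Lambda(t)}+2\Lambda(t)$. Lemma B.1 and the Cauchy–Schwarz inequality yield

$$\frac1n\sum_i\mathbb E_p|D_i-1|\le4n^{-1/2}. \tag{B.4}$$

On the box, each of $p$ and $p_1$ has the form $\exp(-U-\sum_iW_{n,i})$, where $U$ is $(\kappa_n^*+2)$-Lipschitz in each coordinate. This form is preserved when other coordinates are fixed or integrated out. In the ratio of the two conditional densities defining $T_i$, the factor $e^{-W_{n,i}}$ cancels. Thus lemma B.2 applies conditionally on $f_1,\dots,f_{i-1}$, with $K=2\kappa_n^*+4=o(\log n)$.

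Set $\beta_i=\mathbb P_p(|T_i-f_i|>2\delta)$. For fixed $M$ and $\delta$, the lemma, Markov's inequality and (B.4) give

$$\frac1n\sum_i\beta_i\le\frac CM+n^{-1/2+o(1)}.$$

As $M$ is arbitrary, the left side tends to zero, uniformly in $\phi$. By (B.3),

$$\frac{\theta S}2\le\frac1n\sum_i\mathbb E_p|T_i-f_i|\le2\delta+\frac Cn\sum_i\mu_i\beta_i^{1/2}.$$

Uniform integrability makes the last sum tend to zero. Since $\delta$ is arbitrary, $S\to0$.

Under the original posterior, $Y$ lies in an interval of length $4S$ with probability at least $1/2$ for large $n$. The density bound for log-concave variables shows that its standard deviation is at most $8S$. This proves (4.2).

Replacing $m$ by $m'$ multiplies the posterior by a normalized factor $\rho'\propto\exp(\sigma^{-2}\langle m'-m,Af\rangle)$. By (4.2) and (B.2), $\|\rho'-1\|_2\to0$. The mean of $f_i$ changes by at most $\|\rho'-1\|_2\|f_i\|_2\le C\|\rho'-1\|_2\,\mu_i$. This proves (4.3).

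For optimality, we use a wavelet analogue of the Gaussian example in [9, remark 4.4]. Take (1.2) with $J_n=\|\cdot\|_w$ and $w_j=N(N-j)^2$ for $j<N$. By (2.2), $\kappa_n^*\le CN$. Under the free prior,

$$\mathbb E\|f-c_0\|_\infty\le\sum_{j<N}\frac{C(j+1)}{N(N-j)^2}\le C.$$

Hence $\{0\le f\le C'\}$ has probability bounded below for a suitable $C'$. The posterior density relative to the free prior is therefore bounded, uniformly in $n$ and locally uniformly in $m$. In particular, the CM estimates are bounded in $L^\infty$.

Under the free prior, $\langle A\mathbf 1,Af\rangle$ is $|A\mathbf 1|^2c_0$ plus an independent variable. Its posterior density is thus bounded, and its posterior variance is bounded below. So (4.2) fails. Moreover,

$$\frac d{dt}\big\langle A\mathbf 1,Af_n^{\rm CM}(m+tA\mathbf 1)\big\rangle=\sigma^{-2}\operatorname{Var}\langle A\mathbf 1,Af\rangle\ge c\qquad(0\le t\le1),$$

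so (4.3) fails for $m'=m+A\mathbf 1$. ∎

## Appendix C. The exact height of the Besov estimate

We prove theorem 4. After rescaling $f$, $a$ and $m$, we may take $\alpha=\sigma=1$. Throughout, $N$ is large.

### *C.1. The minimum of the free field*

Let $g_M=\sum_{j<M}\sum_{h\in\mathcal H_j}\xi_hh$ with independent standard Laplace coefficients. Define

$$F_M(t)=\mathbb P(\min g_M\ge-t),\qquad r_M=vM-\frac3{2\lambda}\log M.$$

The function $F_M$ is nondecreasing, and it is log-concave by [14]. We have $F_0=\mathbf 1_{[0,\infty)}$. For $M\ge1$, $F_M$ vanishes on $(-\infty,0]$ and takes values in $(0,1)$ elsewhere.

We use Aïdékon's theorem [1, theorem 1.1] in the following form. Consider a binary, non-lattice branching random walk whose sibling displacements $V_1,V_2$ may be dependent. Put $B=\sum e^{-V_i}$ and $\tilde B=\sum(V_i)_+e^{-V_i}$. Suppose that

$$\mathbb EB=1,\qquad \mathbb E\sum V_ie^{-V_i}=0,$$

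and that $\sum V_i^2e^{-V_i}$, $B(\log_+B)^2$ and $\tilde B\log_+\tilde B$ are integrable. Then the probability that the minimum in generation $M$ is at least $\frac32\log M+x$ converges to $\mathbb E\exp(-Ze^x)$, where $0<Z<\infty$ almost surely.

The values of $\lambda(vM+g_M)$ form such a walk, with displacements $\lambda(v\pm\xi)$. The two equalities read $e^{\lambda v}=2/(1-\lambda^2)$ and $v=2\lambda/(1-\lambda^2)$, and they follow from (5.1). The integrability conditions hold because $\lambda<1$. Hence

$$F_M(r_M+t)\to F_\infty(t)=\mathbb E\exp(-Ze^{-\lambda t})\in(0,1), \tag{C.1}$$

locally uniformly by monotonicity. The function $\log F_\infty$ is concave, real analytic, nonconstant and bounded above. It is therefore strictly concave.

We also need a lower-tail bound. By (C.1), $\vartheta=\sup_{M\ge1}F_M(r_M)<1$. Log-concavity gives

$$F_{M+1}(t)=\mathbb E\big[F_M(t+\xi)F_M(t-\xi)\big]\le F_M(t)^2.$$

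For $0\le z<r_M$, the integer $j=\lfloor z/v\rfloor$ satisfies $j<M$ and $r_M-z\le r_{M-j}$. Consequently,

$$F_M(r_M-z)\le\vartheta^{\,2^{\lfloor z/v\rfloor}}. \tag{C.2}$$

For $z\ge r_M$ this holds because the left side is zero.

### *C.2. Coarse averages*

The assumptions on $a$ imply that $|Af|\ge c\int f$ for $f\ge0$, and that

$$a_*:=\min_x\langle A\mathbf 1,a(x)\rangle>0.$$

Choose $L=2^\ell$ with $a_*N/8\le L<a_*N/4$. Put $F=F_{N-\ell}$ and $r=r_{N-\ell}$. Then $F(r)\ge c$ and

$$r=vN-\Big(\frac3{2\lambda}+\frac v{\log2}\Big)\log N+O(1). \tag{C.3}$$

Let $\nu$ be the probability measure obtained from (1.2) by replacing $\Phi(f)$ with $\Phi(P_\ell f)$. Unless stated otherwise, expectations and $L^p$ norms below refer to $\nu$.

Under the free prior, (A.1) gives $\mathbb E\|g_N\|_\infty\le CN$. So $\{0\le f\le C'N\}$ has free probability at least $e^{-CN}$, and the normalizing constant of $\nu$ relative to the free prior is at least $e^{-CN^2}$. Since $\Phi(P_\ell f)\ge c\,c_0^2-C$ for $f\ge0$, there is $C_1$ such that

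$$\nu(c_0>t)\le e^{-ct^2}\qquad(t\ge C_1N). \tag{C.4}$$

Let $x_I$ be the average of $f$ over a dyadic interval $I$. Identify $\mathbf x=(x_I)_{I\in\mathcal D_\ell}$ with $P_\ell f$. Integrating out the finer coefficients shows that its density under $\nu$ is

$$p(\mathbf x)\propto e^{-U(\mathbf x)}\prod_{I\in\mathcal D_\ell}F(x_I),\qquad U=\Phi+J_n. \tag{C.5}$$

Since $J_n(\mathbf 1_I)=1$ by (2.2), we have almost everywhere

$$\big|\partial_IU-\langle A\mathbf x-m,A\mathbf 1_I\rangle\big|\le1.$$

We claim that

$$\max_{I\in\mathcal D_\ell}\mathbb E(x_I-r)^2\le C. \tag{C.6}$$

Condition on all coordinates except $x_I$, and consider two events determined by them.

The first is $L^{-1}\sum_{I'\ne I}x_{I'}\le C_1N$. By (C.4), it fails with probability at most $e^{-cN^2}$. On this event, $\partial_IU\le C$ for $0\le x_I\le r+1$. Comparing with the conditional mass of $[r,r+1]$, we find that the conditional density at $r-z$ is at most

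$$e^{C(z+1)}F(r-z)/F(r)\le C'e^{-z}\qquad(z\ge0),$$

by (C.2). Since $v>1$, a union bound gives $\nu(\min_Ix_I<N)\le Ce^{-cN}$.

The second event is that $x_{I'}\ge N$ for all $I'\ne I$. On this event, non-negativity of the kernels gives, for every $x_I\ge0$,

$$\partial_IU\ge\frac{N(a_*-C/L)-C}{L}-1\ge1.$$

Comparison with $[r,r+1]$ now bounds the conditional density at $r+1+z$ by $e^{-z}/F(r)$.

When both events occur, the conditional second moment of $x_I-r$ is bounded. The remaining event has probability at most $Ce^{-cN}$. Its contribution is negligible by the Cauchy–Schwarz inequality, because $0\le x_I\le Lc_0$ and (C.4) give $\mathbb E(x_I-r)^4\le CN^8$. This proves (C.6).

### *C.3. Restoring the full likelihood*

Let $\ell\le j<N$. Under $\nu$, given $P_jf$, the coefficients of generation $j$ are independent. The one belonging to $I\in\mathcal D_j$ has density proportional to

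$$e^{-|t|}F_{N-j-1}(x_I+t)F_{N-j-1}(x_I-t).$$

The product of the last two factors is even and log-concave, hence nonincreasing in $|t|$. So $\xi_h$ is conditionally symmetric, and $|\xi_h|$ is stochastically dominated by a standard exponential variable. In particular,

$$\mathbb E[\xi_h^2\mid P_jf]\le2,\qquad \mathbb E[e^{\theta\xi_h}\mid P_jf]\le e^{2\theta^2}\quad(|\theta|\le1/2). \tag{C.7}$$

For each $x\in\mathbb T$, the sequence $(P_jf(x))_{\ell\le j\le N}$ is therefore a martingale whose increments have second moment at most 2.

For $\ell\le j\le N$, put

$$Z_j=A(P_jf-P_\ell f),\qquad R_j=e^{\Phi(P_\ell f)-\Phi(P_jf)}=e^{-\langle A\mathbf x-m,Z_j\rangle-|Z_j|^2/2}.$$

The true posterior is $R_N\nu/\mathbb ER_N$.

As $a$ is Lipschitz, $|Ah|\le C4^{-i}$ for $h\in\mathcal H_i$. Thus $\sum_{i\ge\ell}\sum_{h\in\mathcal H_i}|Ah|^2\le CN^{-3}$. Iterating (C.7) gives

$$\mathbb E[e^{\langle\theta,Z_j\rangle}\mid\mathbf x]\le e^{C|\theta|^2N^{-3}}\qquad(\theta\in\mathbb R^k,\ |\theta|\le cN^2). \tag{C.8}$$

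In particular, $\|Z_j\|_8\le CN^{-3/2}$. The event $E=\{c_0\le C_1N\}$ is determined by $\mathbf x$, and $|A\mathbf x-m|\le CN$ on $E$. Hence (C.8) yields

$$\|\mathbf 1_ER_j\|_4\le C,\qquad \|\mathbf 1_E\log R_j\|_4\le CN^{-1/2}.$$

For $f\ge0$, we also have $|A(f-P_jf)|=|\int(a-P_ja)f|\le C2^{-j}c_0$, and so

$$|\Phi(f)-\Phi(P_jf)|\le C2^{-j}(1+c_0)^2. \tag{C.9}$$

Thus $R_j\le\exp(C(1+c_0)^2/N)$. By (C.4), $\|\mathbf 1_{E^c}(1+R_j)\|_2\le Ce^{-cN^2}$.

On $E$, use $|R-1|\le(1+R)|\log R|$, and use (C.9) with $j=4\ell$. Together with the preceding bounds, this gives

$$\max_{\ell\le j\le N}\|R_j-1\|_2\le CN^{-1/2},\qquad \|R_N-R_{4\ell}\|_2\le CN^{-2}. \tag{C.10}$$

For $x\in I\in\mathcal D_\ell$, the martingale property now implies

$$\begin{aligned}\mathbb E[R_N(f(x)-x_I)]&=\mathbb E[(R_N-R_{4\ell})(f(x)-x_I)]+\mathbb E[(R_{4\ell}-1)(P_{4\ell}f(x)-x_I)]\\&=O(N^{-3/2})+O\big(\sqrt{\ell/N}\big).\end{aligned}$$

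By (C.6) and (C.10), $\mathbb E[R_N(x_I-\mathbb Ex_I)]=O(N^{-1/2})$ and $\mathbb ER_N\to1$. Therefore

$$f_n^{\rm CM}(x)=\mathbb Ex_I+o(1), \tag{C.11}$$

uniformly in $x$. Together with (C.3) and (C.6), this proves (5.2). By (C.10), the $L^1$ distance between the posterior and $\nu$ also tends to zero.

### *C.4. Independence of the data*

Let $Y=L^{-1}\sum_I\phi_Ix_I$, where $|\phi_I|\le1$ and the $\phi_I$ may depend on $N$. We show that $\operatorname{Var}_\nu Y\to0$. By the density bound for log-concave variables, it suffices to show that the distance between the lower and upper quartiles of $Y$ tends to zero.

Suppose that this distance is at least $3\delta>0$ along a subsequence. By (C.6), there is $C_2$ such that the event $L^{-1}\sum_I(x_I-r)^2\le C_2$ has probability at least $7/8$. Intersect it with the lower and upper quartile events. This gives sets $S_-$ and $S_+$, each of probability at least $1/8$.

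For $\mathbf x\in S_-$ and $\mathbf x'\in S_+$, we have $L^{-1}\sum_I|x_I-x_I'|\ge3\delta$. Put $H=4C_2/\delta$. The indices with $\max\{|x_I-r|,|x_I'-r|\}>H$ contribute at most $4C_2/H=\delta$ to this average. Those with $|x_I-x_I'|<\delta$ also contribute at most $\delta$. Hence at least $\delta L/(2H)$ indices satisfy

$$x_I,x_I'\in[r-H,r+H],\qquad |x_I-x_I'|\ge\delta.$$

By (C.1) and strict concavity of $\log F_\infty$, there is $\gamma>0$, independent of $N$, such that each of these indices satisfies

$$F\Big(\frac{x_I+x_I'}2\Big)\ge e^\gamma\sqrt{F(x_I)F(x_I')}.$$

All other factors in (C.5) are log-concave, so

$$p\Big(\frac{\mathbf x+\mathbf x'}2\Big)\ge e^{cL}\sqrt{p(\mathbf x)p(\mathbf x')}.$$

The Prékopa–Leindler inequality gives $1\ge e^{cL}\sqrt{\nu(S_-)\nu(S_+)}\ge e^{cL}/8$. This is impossible as $L\to\infty$.

The choice of $\ell$ does not depend on the data. The measure $\nu'$ corresponding to $m'$ is thus $\rho\nu$ with $\rho\propto e^{\langle m'-m,A\mathbf x\rangle}$, and $\|\rho-1\|_2\to0$ by (B.2). By (C.6),

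$$\max_I|\mathbb E_{\nu'}x_I-\mathbb E_\nu x_I|\le\|\rho-1\|_2\max_I\|x_I-r\|_2\to0.$$

Applying section C.3 to both data vectors proves (5.3). ∎
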